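\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\HA}{\emph{H\&A}\xspace}
\newcommand{\OPT}{\emph{OPT}\xspace}
\newcommand{\CH}{C_{\mathit{H\&A}}}
\newcommand{\CO}{C_{\mathit{OPT}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Hash \& Adjust Revisited: A Counterexample to Constant Competitiveness
and a Short Proof under Bounded Utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hash \& Adjust (H\&A) is a consistent hashing method that moves each requested
item back to the server it hashes to. Pourdamghani, Avin, Sama, Shiran and
Schmid state that it is constant competitive in expectation, although each
server has only a constant number of extra slots. This theorem cannot be proved
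at full strength, because it is false. With $n$ servers, $m\ge 2n$ items and
fully random hashing, requesting the items cyclically forces a ratio of
$\Omega(\min\{\sqrt n,m/n\})$. For sequences that consist only of accesses this
order is tight, up to an additive term. When $m=n^{3/2}$, every online
algorithm has ratio $\Omega(\log n)$.

We also give a short proof of a corrected theorem. If storage utilization stays
at most $1-1/x$, then H\&A is $O(x^2)$-competitive in expectation on
well-behaved sequences, including insertions and deletions. For this result,
capacity changes refill servers before draining them and are charged for the
items they move. The proof needs no potential function and no tail bound.
\end{abstract}

\section{Introduction}

Requests in a distributed store tend to repeat, so it pays to keep recently
used items where they are found quickly. Consistent hashing~\cite{Karger} finds
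every item at once, but loads its servers unevenly. Mirrokni, Thorup and
Zadimoghaddam~\cite{MTZ} cap each load at a constant factor above the average
and forward the surplus along the ring, which makes searches longer.

Pourdamghani et al.~\cite{HA} lower the cap to the average load plus a constant
$\alpha$. Their algorithm, \HA, compensates with a move-to-front rule. They
state that its access procedure is $2(1+\omega)$-competitive, where $\omega$ is
the cost of a move~\cite[Theorem~1]{HA}. From this they derive their main
theorem: on well-behaved request sequences, \HA is constant competitive in
expectation~\cite[Theorem~2]{HA}. As usual, we take a constant to be
independent of the number $n$ of servers and the number $m$ of items.

We set out to simplify the proof of this theorem, and found that \emph{both
statements are false}. One short induction shows that the least recently used
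items bear most of the forwarding. A cyclic sequence always requests exactly
these items, and on it \HA loses an unbounded factor to the algorithm that
never moves anything. This happens on an explicit instance
(Theorem~\ref{thm:list}), and also under random hashing with an oblivious
adversary (Theorem~\ref{thm:random}). No other online algorithm achieves the
stated guarantee either (Theorem~\ref{thm:all}).

We complement the refutation with two upper bounds under random hashing. For
sequences of accesses, we match the lower bound on \HA up to an additive term
(Theorem~\ref{thm:tight}). For well-behaved sequences with updates, implemented
and charged as in Section~\ref{sec:updates}, we prove constant competitiveness
under the added hypothesis that utilization is bounded away from one
(Theorem~\ref{thm:main}). We use no lemma of~\cite{HA}, and all proofs are
self-contained.

\section{Motivation and Overview of the Analysis}

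\noindent\textbf{Why counting inversions fails.}
The proof in~\cite{HA} adapts the analysis of move-to-front~\cite{ST}. Consider
the items that \HA stores between a requested item $v$ and its head, which is
the server where the search for $v$ starts. The proof asserts that the number
of them that precede $v$ in the optimal list is at most the position of $v$ in
that list. This is true with a single head. With several heads, the optimum may
store such an item \emph{before the head of $v$}, where the position of $v$
does not count it.

\medskip\noindent\textbf{Counting overflow.}
We count instead how many items are forwarded past each server. These numbers
depend only on the heads and the capacity. Hence self-adjustment cannot reduce
the total distance of the items from their heads; it only decides which items
bear it. At utilization $1-1/x$ on a long ring, the average distance has order
$x$, while the distance to the next free slot can have order $x^2$. On a cyclic
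sequence, a static placement pays the former per request and \HA pays the
latter. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Stated in~\cite{HA} & Proved here\\
\midrule
\HA, accesses, worst-case heads & $2(1+\omega)$
  & $>(1+\omega)n/8$ (even $n\ge4$)\\
\HA, accesses, random hashing & $O(1)$
  & $\Theta(\min\{\sqrt n,m/n\})$\\
Any online algorithm, random hashing, $m=n^{3/2}$ & $O(1)$ by \HA
  & $\Omega(\log n)$\\
\HA, well-behaved, utilization $\le 1-1/x$ & $O(1)$ & $O(x^2)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios for fixed $\alpha,\omega$ and $m\ge2n$. The upper
bound in the second row allows an additive $O(mn)$. The last row assumes random
hashing and the conventions of Section~\ref{sec:updates}.}
\label{tab}
\end{table}

\section{Model and Preliminaries}

We work in the model of~\cite{HA}. The integer $\alpha\ge1$ and the real
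$\omega\ge1$ are fixed, and asymptotic notation hides factors that depend only
on them. The model has many more items than servers; we assume $m\ge2n\ge4$ at
all times.

\medskip\noindent\textbf{Placements.}
A set $V$ of $m$ items and $n$ servers are hashed independently and uniformly
to a circle. The \emph{head} of an item is the next server clockwise, and its
\emph{host} is the server that stores it. The neighbors of a server $s$ are
$s^-$ and $s^+$. An item $v$ \emph{passes} the servers from its head up to, but
excluding, its host. Their number $d(v)<n$ is its \emph{displacement}.

Each server has capacity $c=\lceil m/n\rceil+\alpha$, and is \emph{non-full} if
it holds fewer than $c$ items. A placement is \emph{legal} if it respects the
capacity and no item passes a non-full server. Putting each new item into the
first non-full server from its head preserves legality. As in~\cite{HA}, all
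algorithms, including the offline optimum \OPT, start from the same legal
placement and keep their placements legal between requests. The
\emph{utilization} is $m/(cn)$.

\medskip\noindent\textbf{Requests and costs.}
An \emph{item request} accesses, inserts or deletes an item. A \emph{server
request} inserts or deletes a server. A search costs one per server inspected,
so an access to $v$ costs $1+d(v)$ and every item request costs at least one.
Moving an item by one hop costs $\omega$.\footnote{A swap of two items thus
costs $2\omega$, whereas the proof in~\cite{HA} charges $\omega$.
Theorem~\ref{thm:list} uses only the smaller charge. Elsewhere the choice
affects only constants.} The request sequence $\sigma$ is chosen without
knowledge of the hash values.

\begin{definition}[Competitive ratio]
An algorithm $ALG$ is $\rho$-competitive in expectation if
$\E C_{ALG}(\sigma)\le\rho\E\CO(\sigma)+\beta$ for all $\sigma$, where $\beta$
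does not depend on $\sigma$. It is strictly so if $\beta=0$.
\end{definition}

The ratio in~\cite{HA} is the strict one. Our lower bounds hold on arbitrarily
long sequences, and hence for every $\beta$.

\medskip\noindent\textbf{Distribution of the heads.}
Fix a set $A$ of $k$ items, and let $a_s$ count those with head $s$. Cut the
circle at a designated server and number the servers from there. The other
$n-1$ servers and the $k$ items appear in uniformly random order. So $(a_s)$ is
uniform among the nonnegative integer vectors with sum $k$. Moreover, given the
cyclic order, a further item falls into each of the $k+n$ gaps with equal
probability. In particular, with $\nu=k/n$,
\begin{equation}\label{eq:moments}
\E a_s=\nu,\qquad
\E[a_s(a_s-1)]=k(k-1)\cdot\frac1n\cdot\frac2{n+1}\le2\nu^2 .
\end{equation}

\section{\HA Algorithms}

\subsection{Access in \HA}

After finding $v$, \HA repeatedly swaps it with the least recently accessed
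item of the preceding server, until $v$ is at its head. The net effect is that
$v$ returns to its head, and every server $s$ that $v$ passed sends its least
recently accessed item to $s^+$. Items never accessed count as oldest, with
arbitrary ties. Note that the displacement of an item cannot decrease on an
access to another item.

\subsection{Insertion and Deletion in \HA}\label{sec:updates}

This subsection matters only for Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Items.}
A new item goes to the first non-full server from its head. An item to be
deleted is accessed and removed. If some item passes the freed slot, a forward
scan finds one and pulls it back, and the slot that it leaves is treated in the
same way.

\medskip\noindent\textbf{Capacity change.}
The capacity is constant during a \emph{phase}. A phase ends with a server
request, or when $m$ has changed by $n$ since the phase began. A new server
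starts empty, and a deleted server hands its items to its successor. Then $c$
is recomputed and the placement is \emph{repaired} in two steps.
\begin{enumerate}
\item While an item passes a non-full server, pull such an item back to that
server.
\item While a server holds more than $c$ items, push one of them to its
successor.
\end{enumerate}
\HA selects these items by recency, but our bound holds for any selection. The
pseudocode in~\cite{HA} interleaves the two kinds of step; we fix the order
above. As in the analysis in~\cite{HA}, a repair is charged for the items it
moves.

\section{Competitiveness}

\noindent\textbf{Overflow.}
Let $A$ be a set of items and $b\ge1$ an integer with $|A|\le bn$. For an
interval $I$ of servers, write $a(I)=\sum_{s\in I}a_s$. Define
\[
f_s(A,b)=\max\{a(I)-b|I| : I\text{ ends at }s,\ 0\le|I|<n\},\qquad
T(A,b)=\sum_s f_s(A,b).
\]
Both are nondecreasing in $A$. Since the whole ring has surplus $|A|-bn\le0$,
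\begin{equation}\label{eq:rec}
f_s=\max\{0,\ f_{s^-}+a_s-b\}.
\end{equation}
In any placement, let $p_s$ and $l_s$ count the items of $A$ that pass $s$ and
that are stored at $s$, respectively. Every item that reaches $s$ does one or
the other, so
\begin{equation}\label{eq:flow}
p_s=p_{s^-}+a_s-l_s .
\end{equation}

\begin{lemma}\label{lem:flow}
Let $|A|<bn$. Every legal placement of $A$ with capacity $b$ has
$p_s=f_s(A,b)$ for all $s$. Hence all these placements have the same loads, and
total displacement $T(A,b)$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:flow} over an interval $I=(t,s]$ gives
$p_s=p_t+a(I)-\sum_{u\in I}l_u\ge a(I)-b|I|$. Equality holds when $t$ is the
last non-full server up to and including $s$. The loads are then determined
by~\eqref{eq:flow}, and $\sum_v d(v)=\sum_sp_s$.
\end{proof}

The next proof is Kingman's argument for queues~\cite{Kingman}, applied on a
ring.

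\begin{lemma}\label{lem:total}
For a fixed set $A$ with $|A|<bn$, we have $\E T(A,b)\le (bn)^2/(bn-|A|)$.
\end{lemma}
\begin{proof}
Let $\nu=|A|/n<b$. The variable $f_{s^-}$ is a nondecreasing function of the
head counts other than $a_s$. Given $a_s=j$, these are distributed as the head
counts of $|A|-j$ items on $n-1$ servers. So $\E[f_{s^-}\mid a_s=j]$ is
nonincreasing in $j$, and therefore $\E[f_{s^-}a_s]\le\nu\E f_{s^-}$.
By~\eqref{eq:moments}, $\E(a_s-b)^2\le 2\nu^2+\nu-2b\nu+b^2\le2b^2$.
Squaring~\eqref{eq:rec} now gives
\[
\E f_s^2\le\E(f_{s^-}+a_s-b)^2\le\E f_{s^-}^2-2(b-\nu)\E f_{s^-}+2b^2 .
\]
On summing over $s$ the squares cancel, which leaves
$(b-\nu)\E T(A,b)\le nb^2$.
\end{proof}

\subsection{Access Operations}

In this subsection every request accesses an item of $V$. Thus $n$, $m$ and $c$
are fixed, and $m\le(c-1)n$. The key fact is that recently used items overflow
no more than they would if they were alone in servers with one slot fewer.

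\begin{lemma}\label{lem:recent}
Let $A$ be the set of items requested in a stretch of consecutive accesses.
After \HA has served the stretch, each server $s$ is passed by at most
$f_s(A,c-1)$ items of $A$.
\end{lemma}
\begin{proof}
We use induction on the length of the stretch; the empty stretch is trivial.
Append an access to $v$. Afterwards $v$ passes no server. The count $p_s$ for
$A$ grows by at most one, and only if $s$ sends an item of $A$ to $s^+$. In
that case $s$ was full and its least recently accessed item was in $A$, so all
its $c$ items were in $A$. By~\eqref{eq:flow}, induction and~\eqref{eq:rec},
the new count is at most
\[
p_s+1=p_{s^-}+a_s-(c-1)\le f_{s^-}(A,c-1)+a_s-(c-1)\le f_s(A,c-1).
\]
Adding $v$ to $A$ can only increase the right-hand side.
\end{proof}

A \emph{cyclic sequence} consists of rounds, each of which requests all of $V$
in the same fixed order. It contains no updates, so it is well-behaved
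(Definition~\ref{def:wb}). By Lemma~\ref{lem:flow}, the \emph{static}
algorithm, which moves nothing, pays $m+T(V,c)$ per round.

Now consider a block $B$ of consecutive requests within any round after the
first. The $m-|B|$ requests before it were exactly those to $V\setminus B$. By
Lemmas~\ref{lem:flow} and~\ref{lem:recent}, when the block begins,
\begin{equation}\label{eq:block}
\sum_{v\in B}d(v)\ \ge\ T(V,c)-T(V\setminus B,c-1).
\end{equation}
No displacement decreases before its item is requested. So \HA pays at least
$1+\omega$ times this amount for the block.

\medskip\noindent\textbf{An explicit counterexample.}
Theorem~1 of~\cite{HA} concerns a \emph{ServerList}: a line of servers, all
full except the last, with arbitrary heads. Taking $n=16$ below refutes it.

\begin{theorem}\label{thm:list}
For every even $n\ge4$ there is a ServerList with $n$ servers and $\alpha=1$ on
which $\CH(\sigma)>\frac n8(1+\omega)\,\CO(\sigma)$ for arbitrarily long cyclic
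sequences $\sigma$.
\end{theorem}
\begin{proof}
Take $n$ groups of $n-1$ items, where each group has the heads
$1,1,2,3,\dots,n-2$. Then $m=n(n-1)$ and $c=n$. One legal placement stores the
$n$ surplus items of server~$1$ at server $n-1$, and all others at their heads.
Only server $n$ is non-full, and $T(V,c)=n(n-2)$.

Request the items group by group, and let $B$ consist of two consecutive
groups. Place $V\setminus B$ with capacity $n-1$. Server~$1$ has $n-3$ surplus
items, and each of the servers $2,\dots,n-2$ has room for one of them. Hence
$T(V\setminus B,c-1)=(n-2)(n-3)/2$, and the right-hand side
of~\eqref{eq:block} is $(n-2)(n+3)/2$.

A round has $n/2$ such blocks and costs the static algorithm $n(2n-3)$. In each
round after the first, the ratio of the two costs is therefore at least
\[
(1+\omega)\,\frac{(n-2)(n+3)}{4(2n-3)}>(1+\omega)\,\frac n8. \qedhere
\]
\end{proof}

\noindent\textbf{Random heads.}
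To refute the main theorem as well, we show that random hashing creates enough
overflow. Let $\dist(v)\le d(v)$ be the number of hops between the head and the
host of $v$, taken the shorter way around the ring. For $A\subseteq V$, let
$M(A)$ be the minimum of $\sum_{v\in A}(1+\dist(v))$ over all placements that
respect the capacity $c$. Put
\[
x_A=\frac{cn}{cn-|A|},\qquad r_A=\min\{\sqrt n,x_A\},\qquad x=x_V,\qquad r=r_V .
\]
The utilization is then $1-1/x$. Since $\alpha n\le cn-m<(\alpha+1)n$, we have
$x=\Theta(m/n)$.

\begin{lemma}\label{lem:lower}
For every fixed $A\subseteq V$, we have $\E M(A)\ge|A|\,r_A/400$.
\end{lemma}
\begin{proof}
Let $\nu=|A|/n$, $y=\lfloor(r_A-1)/14\rfloor$ and $\ell=y^2$. It suffices to
prove $\E M(A)\ge|A|(1+y/28)$, so assume $y\ge1$. We have $2\ell\le n$. Also
$y(c-\nu)\le\nu/14$, because $x_A-1=\nu/(c-\nu)$.

Let $z_i=a_i-a_{\ell+i}$ and $Z=\sum_{i=1}^{\ell}z_i$. Given
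$a_i+a_{\ell+i}=j$, the count $a_i$ is uniform on $\{0,\dots,j\}$, so $|z_i|$
has conditional mean at least $j/2$. Thus $\E|z_i|\ge\nu$. Given all the
$|z_i|$, their signs are independent and uniform. Any sum $Y$ with such signs
has $\E Y^4\le3(\E Y^2)^2$, and hence $\E|Y|\ge(\E Y^2/3)^{1/2}$ by H\"older's
inequality. With Cauchy--Schwarz we obtain
\[
\E|Z|\ge\E\sqrt{\tfrac13\textstyle\sum_i z_i^2}
\ge\frac{\sum_i\E|z_i|}{\sqrt{3\ell}}\ge\frac{\nu y}{\sqrt3}.
\]
For any interval $I$ of $\ell$ servers, symmetry gives
$\E|Z|\le2\E|a(I)-\nu\ell|=4\E(a(I)-\nu\ell)^+$. Therefore
\[
\E(a(I)-c\ell)^+\ge\nu y/7-y^2(c-\nu)\ge\nu y/14 .
\]
In every placement, at least $(a(I)-c\ell)^+$ items of $A$ have their head in
$I$ and their host outside it. An item $v$ is counted for at most $2\dist(v)$
of the $n$ intervals, since each edge of the ring bounds two of them. Summing
over $I$ gives $\E M(A)\ge|A|+n\nu y/28$.
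\end{proof}

\begin{theorem}\label{thm:random}
Under random hashing, every cyclic sequence $\sigma$ with at least two rounds
satisfies
\[
\E\CH(\sigma)\ge\Omega(\min\{\sqrt n,m/n\})\cdot\E\CO(\sigma).
\]
If $m=n^{3/2}$, then also $\E[\CH(\sigma)/\CO(\sigma)]=\Omega(\sqrt n)$. Hence
Theorem~2 of~\cite{HA} is false under either meaning of ``in expectation''.
\end{theorem}
\begin{proof}
We may assume $r\ge6400$. Then $x\ge2$, so $cn\le2m$. Let $S=m+\E T(V,c)$ be
the expected cost of a round for the static algorithm. Lemma~\ref{lem:lower}
gives $S\ge mr/400$, and in particular $m\le S/4$.

Take blocks of size $q=\lceil6400m/r\rceil\le m$. By Lemma~\ref{lem:total},
\[
\E T(V\setminus B,c-1)\le 4m^2/q\le mr/1600\le S/4 .
\]
By~\eqref{eq:block}, each block costs \HA at least $S-m-S/4\ge S/2$ in
expectation. Every round after the first contains
$\lfloor m/q\rfloor=\Omega(r)$ disjoint blocks. This proves the first claim.

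Now let $m=n^{3/2}$, so that $x$ and $r$ are $\Theta(\sqrt n)$, and let
$\sigma$ have $t$ rounds. We have shown $\E\CH=\Omega(trS)=\Omega(tmn)$, and
$\CH=O(tmn)$ always holds. So $\CH=\Omega(tmn)$ with probability at least some
constant $\gamma>0$. By Lemma~\ref{lem:total},
$\E\CO\le tS=O(tm\sqrt n)$. By Markov's inequality, $\CO=O(tm\sqrt n)$ except
with probability $\gamma/2$. Thus the ratio is $\Omega(\sqrt n)$ with
probability at least $\gamma/2$.
\end{proof}

The next two results show that this bound is tight for accesses, and that
changing the algorithm cannot restore a constant ratio.\footnote{Statements
marked ($\star$) are proved in Appendix~\ref{app}. Neither the refutation nor
Theorem~\ref{thm:main} depends on them.}

\begin{theorem}[$\star$]\label{thm:tight}
Under random hashing, every sequence $\sigma$ of accesses satisfies
\[
\E\CH(\sigma)\le O(\min\{\sqrt n,m/n\})\cdot\E\CO(\sigma)+O(mn).
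\]
\end{theorem}

\begin{theorem}[$\star$]\label{thm:all}
Under random hashing at utilization $1-1/x$ with $4\le x\le2\sqrt n$, every
randomized online algorithm has competitive ratio $\Omega(\log x)$ in
expectation, already on sequences of accesses. For $m=n^{3/2}$ this is
$\Omega(\log n)$.
\end{theorem}

\subsection{Insertions and Deletions}

We now prove the corrected main theorem. Of the results above, it needs only
Lemmas~\ref{lem:flow} and~\ref{lem:total}. We keep the assumption of~\cite{HA}
that phases are long.

\begin{definition}\label{def:wb}
A request sequence is \emph{well-behaved} if every completed phase contains at
least $\sum_{i=1}^{n-1}e^{-\alpha^2(i+1)/(2m)}$ item requests.
\end{definition}

Since $m\ge2n$, this sum is at least $(n-1)e^{-\alpha^2/4}=\Omega(n)$.

For a legal placement of a set $A$ with capacity $b$, let $R(v)$ be the number
of consecutive full servers starting at the head of $v$. By
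Lemma~\ref{lem:flow}, it does not depend on the placement.

\begin{lemma}\label{lem:run}
Let $x>1$, and let $A$ be a fixed set with $n\le|A|\le(1-1/x)bn$. Then
$\E R(v)\le10x^2$ for every fixed item $v$, whether or not $v\in A$.
\end{lemma}
\begin{proof}
Let $g=bn-|A|\ge bn/x$. If $g=1$, then $R(v)<n\le x$. Otherwise insert
$j=\lfloor g/2\rfloor$ new items, each into the first non-full server from its
head. A new item $w$ receives displacement at least $R(w)$, where $R$ still
refers to $A$. By symmetry and Lemmas~\ref{lem:flow} and~\ref{lem:total},
$j\E R(w)\le(bn)^2/(g-j)$. As $j(g-j)\ge g^2/5$, we get $\E R(w)\le5x^2$ for
every $w\notin A$.

Given the cyclic order of $A$ and the servers, $w$ lands directly before any
given $u\in A$ with probability $1/(|A|+n)$, and then $R(w)=R(u)$. Hence, for
$v\in A$,
\[
\E R(w)\ge\frac{|A|}{|A|+n}\E R(v)\ge\frac12\E R(v). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
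Let $x>1$, and let $\sigma$ be a well-behaved sequence during which the
utilization, outside of repairs, is always at most $1-1/x$. Under random
hashing, with updates as in Section~\ref{sec:updates}, \HA is strictly
$O(x^2)$-competitive in expectation on $\sigma$. The same bound holds for
$\E[\CH(\sigma)/\CO(\sigma)]$.
\end{theorem}
\begin{proof}
Let $\sigma$ contain $Q$ item requests. Then $\CO\ge Q$ for every hash
function, so it suffices to show $\E\CH=O(x^2Q)$. At each time, the items, the
servers and the capacity are determined by $\sigma$ alone. The lemmas therefore
apply to them.

\smallskip\noindent\textbf{Item requests.}
A request for $v$ takes place on the $R(v)+1$ servers from the head of $v$ to
the first non-full server. It makes $O(1)$ inspections and hops per server. By
Lemma~\ref{lem:run}, its expected cost is $O(x^2)$.

\smallskip\noindent\textbf{End of a phase.}
Let $T$ and $T'$ be the total displacements of the legal placements before and
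after the change. Inserting a server raises each displacement by at most one.
Deleting a server takes at most $m$ hops and raises no displacement. Every hop
of a pull lowers the total displacement by one. Every push raises it by one: no
item wraps around, because there is a non-full server and after the pulls
nobody passes such a server. So there are at most $m+T+T'$ hops in all.

Within a phase $m$ changes by at most $n$, so $cn-m\le(\alpha+2)n$. Hence
$m\le cn\le(\alpha+2)nx$, and Lemma~\ref{lem:total} gives
$\E T\le(cn-m)x^2\le(\alpha+2)nx^2$. The same holds for $T'$, with at most
$n+1$ servers. The expected cost is thus $O(nx^2)$, which we charge to the
$\Omega(n)$ item requests of the phase that has just ended.
\end{proof}

If $\alpha\ge2$, then $cn-m\ge n$ throughout, and we may take $x$ to be the
largest capacity that occurs. So the statement of~\cite{HA} holds when
$\alpha\ge2$ and $m/n$ is bounded. By Theorem~\ref{thm:random} with $n\ge x^2$,
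the ratio in Theorem~\ref{thm:main} must grow at least linearly in $x$.

\section{Further Related Work}

\noindent\textbf{Bounded loads and linear probing.}
The result closest to Theorem~\ref{thm:main} is due to Mirrokni, Thorup and
Zadimoghaddam~\cite[Theorem~3]{MTZ}. For capacities near $(1+\varepsilon)m/n$
with $\varepsilon\le1$, they show that a search visits $O(1/\varepsilon^2)$
servers in expectation, and they bound the moves caused by updates. They need
only 5-independent hashing. Lemma~\ref{lem:run} is a short proof of their
search bound under full randomness, and Theorem~\ref{thm:main} rests on that
bound rather than on self-adjustment. Aamand, Knudsen and
Thorup~\cite[Section~1.2.1]{AKT} discuss the gap between $1/\varepsilon$ and
$1/\varepsilon^2$ that our counterexample exploits.

Lemma~\ref{lem:flow} is standard in linear probing~\cite{Knuth,JV}, and the
invariance of the total displacement goes back to Peterson~\cite{Peterson}.
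Zwick~\cite{Zwick} also sums a quadratic form of~\eqref{eq:rec} around the
ring, for unit capacity and uniform heads. Bounding displacement from below by
interval surpluses, as in Lemma~\ref{lem:lower}, appears for instance
in~\cite[Lemma~5.1]{Hu}. The estimate on random signs is Khintchine's
inequality.

\medskip\noindent\textbf{Self-adjusting data structures.}
Cyclic requests are the classical bad input for least-recently-used paging. The
block partition in the proof of Theorem~\ref{thm:tight} also comes from
paging~\cite{ST,Fiat}. The proof of Theorem~\ref{thm:all} uses Yao's
principle~\cite{Yao} and is modeled on the logarithmic lower bound for
randomized paging~\cite{Fiat}. Pourdamghani, Avin and Schmid~\cite{SAND} have
since announced constant-factor approximations for an offline version of
demand-aware consistent hashing; our results concern the online problem only.
We know of no earlier correction to~\cite{HA}.

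\section{Conclusion \& Future Work}

With a constant number of extra slots per server and unrestricted $n$ and $m$,
neither \HA nor any other online algorithm is constant competitive. The
guarantee holds in the setting of Theorem~\ref{thm:main}, where utilization is
bounded away from one. Two gaps remain on long rings. With updates, the ratio
of \HA lies between $\Omega(x)$ and $O(x^2)$. For accesses, the best ratio of
an online algorithm lies between $\Omega(\log x)$ and $O(x)$.

\appendix
\section{Omitted Proofs}\label{app}

Both proofs use the following observation. Suppose that $v$ is accessed during
some stretch of requests. Then any algorithm pays at least $1+\dist(v)$ for
moving and finding $v$ in that stretch, where $\dist(v)$ is measured at its
start. Indeed, a hop costs $\omega\ge1$ and reduces $\dist(v)$ by at most one.
In particular, a stretch that accesses all of $A$ costs at least $M(A)$.

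\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Let $y$ range over the powers of two in $[1,r]$, and put
$k_y=\lfloor(1-1/y)m\rfloor$. The \emph{working set} of a request to $v$
consists of $v$ and the items requested since the previous request to $v$. Call
the request \emph{$y$-deep} if this set has more than $k_y$ items, or if there
is no previous request to $v$. Let $D_y$ count the $y$-deep requests. These
notions depend only on $\sigma$, and every request is $1$-deep.

\smallskip\noindent\textbf{Cost of \HA.}
Consider a request to $v$, and let $y$ be largest such that it is $y$-deep. We
claim that $\E d(v)\le40y^2$.

If $2y>r$, Lemma~\ref{lem:run} gives
$\E d(v)\le\min\{n,10x^2\}\le10r^2\le40y^2$. Otherwise, extend the working set
to a fixed set $A$ of size $k_{2y}$, so that
$n\le|A|\le(1-\frac1{2y})(c-1)n$. By Lemma~\ref{lem:recent}, every server $s$
that $v$ passes has $f_s(A,c-1)\ge1$. By Lemma~\ref{lem:flow}, such a server is
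full when $A$ is placed legally with capacity $c-1$. The claim follows from
Lemma~\ref{lem:run}, applied to that placement. Hence
$\E\CH=O\big(\sum_y y^2D_y\big)$.

\smallskip\noindent\textbf{Cost of \OPT.}
Clearly $D_1\le\CO$. For $y\ge2$, cut $\sigma$ greedily into maximal blocks
with at most $k_y$ distinct items, and let there be $h+1$ blocks. Only the
first request to an item within a block can be $y$-deep, so $D_y\le(h+1)k_y$.
Each of the first $h$ blocks accesses a set $A$ of exactly $k_y$ items, and
\[
\frac1{x_A}\le\frac1x+\frac1y+\frac1{cn}\le\frac3y .
\]
Thus $r_A\ge y/3$. The observation and Lemma~\ref{lem:lower} give
$\E\CO\ge hk_y\,y/1200$. It follows that $y^2D_y\le1200\,y\E\CO+y^2m$. Summing
over $y$ yields $\E\CH\le O(r)\E\CO+O(r^2m)$, and $r^2\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Let $k=\lfloor\log_4x\rfloor\ge1$. We have $cn\le2m$, $2^k\le m$ and
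$r\ge x/2$. We draw a sequence of independent \emph{epochs}, independently of
the hash values. An epoch starts with $U_0=V$ and has $k$ rounds. Round $j$
chooses a uniformly random subset $U_j\subseteq U_{j-1}$ of size
$\lfloor|U_{j-1}|/2\rfloor$, and accesses every item of $V\setminus U_j$ once.

\smallskip\noindent\textbf{Online cost.}
Condition on the hash values and on everything that happens before a round.
Each item is accessed in the round with probability at least $1/2$. By the
observation and Lemma~\ref{lem:lower}, the expected cost of a round is at least
$\E M(V)/2\ge mx/1600$. An epoch therefore costs at least $kmx/1600$ in
expectation.

\smallskip\noindent\textbf{Offline cost.}
At the start of an epoch, move to the legal placement obtained by inserting
$V\setminus U_k$ first and $U_k$ last. Routing every item through its head
takes at most $2T(V,c)$ hops. No item of $U_k$ is requested in the epoch, so
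each round costs at most $m+T(V\setminus U_k,c)$. Since $|U_k|\ge m/2^{k+1}$,
Lemma~\ref{lem:total} bounds the expected cost of the epoch by
\[
4\omega mx+k\,(m+8\cdot2^km)\le(4\omega+9)\,mx,
\]
where we used $k2^k\le4^k\le x$.

Averaging the inequality of $\rho$-competitiveness over these sequences, and
letting the number of epochs grow, gives
$\rho\ge k/(1600(4\omega+9))=\Omega(\log x)$.
\end{proof}

\end{document}
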